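\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title[Failure of Ulam's conjecture]{Failure of Ulam's conjecture for Anosov diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ulam's method replaces a map by a Markov chain on the cells of a grid, and is conjectured to recover the physical (SRB) measure as the grid is refined. We show that this is false for smooth uniformly hyperbolic systems. It fails for a $C^\infty$ Anosov diffeomorphism of the four-torus, and for an explicit real-analytic solenoid on every fine dyadic grid. For Anosov diffeomorphisms of the two-torus, the method converges for all regular partitions exactly when the SRB measure is absolutely continuous.
\end{abstract}

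\maketitle

\section{Introduction}

This paper concerns the long-time behaviour of finite-state models of a dynamical system. Nakayama and Yoneda \cite{NY} cut the phase space into cells of size about $1/K$ and give each visited cell a successor. This yields an eventually periodic approximation of an orbit with error $O(\gamma^t/K)$, where $\gamma>1$ is the Lipschitz constant. The bound is void after $O(\log K)$ steps, and from then on one can only hope that a model has the right statistics. The standard model for this purpose is Ulam's, in which the successor is drawn at random with probability proportional to volume. We show that it can have the wrong statistics even for an Anosov diffeomorphism.

The setting is the following. Let $\T^d=\mathbb{R}^d/\mathbb{Z}^d$, let $\Phi:\T^d\to\T^d$ be continuous, and let $\mathcal P$ be a finite partition of $\T^d$ into cells $Q$ of volume $|Q|>0$. Put
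\begin{equation*}
P(Q,Q'):=\frac{|Q\cap\Phi^{-1}Q'|}{|Q|}\quad\text{for}\quad Q,Q'\in\mathcal P.
\end{equation*}
An \emph{Ulam measure} of $\mathcal P$ is a probability measure $\nu$ which is uniform on each cell and for which $(\nu(Q))_Q$ is stationary under $P$. One always exists. The basic partition is the grid $\mathcal G_K$, which consists of the cubes $(q+[0,1)^d)/K$ with $q\in\mathbb{Z}^d$.

Ulam \cite{U} conjectured that these measures converge to the invariant density when there is one. For a hyperbolic attractor the density is replaced by the SRB measure $\mu$, which gives the time averages of almost every orbit in the basin. The conjecture then says that Ulam measures $\nu_K$ of $\mathcal G_K$ satisfy
\begin{equation}\label{conj}
\nu_K\to\mu\quad\text{weakly}\quad(K\to\infty).
\end{equation}
Convergence is known for various expanding maps (see \cite{Li,DZ,KMY}). For hyperbolic systems it is known after the method is changed, by using Markov partitions \cite{F}, extra noise \cite{DJ,BKL} or Fourier modes \cite{CF}. Blank \cite{Bl} gave a counterexample with a discontinuous interval map. For deterministic rounding, which is a different model, see \cite{La,G}. As far as we know, \eqref{conj} has been open for Anosov diffeomorphisms. Our main result is the following.

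\begin{theorem}\label{Anosov}
There exist a $C^\infty$ Anosov diffeomorphism $\Phi$ of $\T^4$ and a weak neighbourhood $\mathcal U$ of its SRB measure with the following property. For every integer $p\geq2$, there are infinitely many powers $K$ of $p$ such that no Ulam measure of $\mathcal G_K$ lies in $\mathcal U$.
\end{theorem}

For attractors the failure can be made explicit. Put $\sigma(t):=\sin(2\pi t)/(2\pi)$ and $\varepsilon:=10^{-3}$, and define $\Phi:\T^4\to\T^4$ by
\begin{equation}\label{solenoid}
\Phi(x):=
\begin{pmatrix}
4x_1+2\sigma(x_2-x_1)\\
4x_1+(2+\varepsilon)\sigma(x_2-x_1)\\
\frac18\cos 2\pi x_1+\varepsilon\sigma(x_3)\\
\frac18\sin 2\pi x_1+\varepsilon\sigma(x_4)
\end{pmatrix}.
\end{equation}

\begin{theorem}\label{explicit}
The map \eqref{solenoid} has a hyperbolic solenoid which attracts every orbit, and it is an embedding near this solenoid. Let $\mu$ be the SRB measure, and let $K=\ell\,4^n$ with $\ell\in\{1,2\}$. If $n$ is large, every Ulam measure $\nu$ of $\mathcal G_K$ satisfies
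\begin{equation*}
\int\cos(2\pi\ell x_1)\,d\nu<-0.3,
\quad\text{whereas}\quad
\int\cos(2\pi\ell x_1)\,d\mu=0.
\end{equation*}
\end{theorem}

These two maps resonate with the cubical grid. If other cell shapes are allowed, no special map is needed. To say this precisely we use the following class of partitions.

\begin{definition}
A sequence of partitions $\{\mathcal P_K\}_{K\geq1}$ is \emph{regular} if each cell of $\mathcal P_K$ has connected interior and is a union of cubes of $\mathcal G_K$, whose number is bounded independently of $K$.
\end{definition}

\begin{theorem}\label{dichotomy}
Let $\Phi$ be a $C^\infty$ Anosov diffeomorphism of $\T^2$ with SRB measure $\mu$.
\begin{itemize}
\item[(i)] If $\mu$ is absolutely continuous, the Ulam measures of every regular sequence converge weakly to $\mu$.
\item[(ii)] Otherwise, there exist a regular sequence $\{\mathcal P_K\}_K$ and a weak neighbourhood of $\mu$ which, for infinitely many $K$, contains no Ulam measure of $\mathcal P_K$.
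\end{itemize}
\end{theorem}

Note that (ii) applies to an open and dense set of Anosov diffeomorphisms of $\T^2$ (see \cite[Chapter 4]{Bo}).

\begin{remark}
The mechanism behind Theorem \ref{Anosov} is aliasing. A singular SRB measure can have Fourier coefficients which do not decay, as Erd\H{o}s \cite{E} found for Bernoulli convolutions with a Pisot parameter. The grid confuses such a frequency in a stable direction with a frequency in an unstable direction, and the dynamics then stretches the latter to macroscopic size. A related resonance between the grid size and the expansion rate produces the scarred states of quantum cat maps \cite{FND}.
\end{remark}

\section{Proof of theorems}

We write $\nu(\psi):=\int\psi\,d\nu$, $e(t):=e^{2\pi it}$ and $e_\xi(z):=e(\xi\cdot z)$. Let $\Pi\psi$ be the function obtained by averaging $\psi$ over each cell. An Ulam measure satisfies $\nu(\Phi^{-1}Q)=\nu(Q)$ for every cell $Q$. Hence
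\begin{equation}\label{basic}
\nu(\psi)=\nu\bigl((\Pi\psi)\circ\Phi\bigr)
\quad\text{and}\quad
|\nu(\psi)-\nu(\psi\circ\Phi)|\leq\|\psi-\Pi\psi\|_\infty.
\end{equation}
We use the following classical facts about a $C^\infty$ Anosov diffeomorphism $\Phi$ of a torus, with unstable Jacobian $J^u$ and SRB measure $\mu$.
\begin{itemize}
\item[(A)] The measure $\mu$ is the only invariant probability measure with absolutely continuous conditional measures on unstable leaves. It is the equilibrium state of $-\log J^u$, its entropy is $\mu(\log J^u)$, and it mixes H\"older functions exponentially. If two H\"older functions have the same equilibrium state, their difference is cohomologous to a constant \cite{Bo,Y2}.
\item[(B)] Either $\mu$ has a positive H\"older density, or $\mu$ is singular and satisfies $\mu(\log|\det D\Phi|)<0$ \cite{Bo,R}.
\item[(C)] For H\"older $\varphi$ and $\delta>0$, the $\mu$-measure of the set where the time-$N$ average of $\varphi$ differs from $\mu(\varphi)$ by at least $\delta$ decays exponentially in $N$ \cite{Y1}.
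\item[(D)] On $\T^2$, the stable and unstable line fields are $C^1$ \cite[Section 19.1]{KH}.
\end{itemize}

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{Anosov}.}
\
We begin with an SRB measure whose Fourier coefficients do not decay. Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $\mathbf u,\mathbf s$ be orthonormal eigenvectors for its eigenvalues $\lambda>1$ and $\lambda^{-1}$. Define
\begin{equation*}
g(y):=Ay+\phi(y)\mathbf u,\quad \phi(y):=\phi_0\sin 2\pi y_1\quad(y\in\T^2).
\end{equation*}
We fix $\phi_0>0$ so small that $g$ is an Anosov diffeomorphism, topologically conjugate to $A$, with unstable direction $\mathbf u$. Let $\mu_g$ be its SRB measure. The continuous map
\begin{equation*}
\Theta(y):=y+\sum_{j\geq0}\lambda^{-j-1}\phi(g^jy)\,\mathbf u
\end{equation*}
satisfies $\Theta\circ g=A\circ\Theta$, so $\Theta_*\mu_g$ is $A$-invariant.

This measure is not Lebesgue measure. Otherwise $\mu_g$ would have the maximal entropy $\log\lambda$, and by (A) the function $\log J^u$ would be cohomologous to $\log\lambda$. But at the fixed point $0$ we have $J^u(0)=\lambda+2\pi\phi_0\mathbf u_1\neq\lambda$. Thus there is $k\in\mathbb{Z}^2\setminus\{0\}$ with
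\begin{equation*}
\kappa:=(\Theta_*\mu_g)(e_k)\neq0.
\end{equation*}
By invariance, $\kappa=\mu_g(e_{A^{-j}k}\circ\Theta)$ for all $j$. Since $\Theta$ moves points along $\mathbf u$ by a bounded amount and $A^{-j}k\cdot\mathbf u\to0$, we get $\mu_g(e_{A^{-j}k})\to\kappa$.

Put $f:=A\times g$ on $\T^4$. By (A), the SRB measure of every iterate of $f$ is $\mu:=\mathrm{Leb}\times\mu_g$. For the frequencies
\begin{equation*}
\xi_j:=(A^jk,0),\quad\zeta_j:=(0,A^{-j}k)\quad(j\geq0)
\end{equation*}
we have
\begin{equation}\label{true values}
\mu(e_{\xi_0})=0\quad\text{and}\quad\mu(e_{\zeta_j})\to\kappa\quad(j\to\infty).
\end{equation}
Moreover, $e_{\xi_j}\circ f=e_{\xi_{j+1}}$ and $e_{\zeta_{j+1}}\circ f=e_{\zeta_j}\,e(\lambda^{-j-1}(k\cdot\mathbf u)\phi)$. Therefore, for all $m\geq1$,
\begin{equation}\label{modes}
e_{\xi_j}\circ f^m=e_{\xi_{j+m}}
\quad\text{and}\quad
\|e_{\zeta_{j+m}}\circ f^m-e_{\zeta_j}\|_\infty\leq C\lambda^{-j}.
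\end{equation}
In this proof, constants never depend on $j$, $m$, $n$ or $K$.

Next we choose the coordinates. Define vectors in $\mathbb{R}^4$ by
\begin{equation*}
E:=(\mathbf u,0),\quad
\alpha:=(k\cdot\mathbf u)E,\quad
\beta:=(k\cdot\mathbf s)(0,\mathbf s).
\end{equation*}
Since $\mathbf u$ and $\mathbf s$ have irrational slopes, $\alpha$ and $\beta$ are nonzero, and hence linearly independent. We have
\begin{equation}\label{asymptotics}
\xi_n=\lambda^n\alpha+O(\lambda^{-n}),\quad
\zeta_n=\lambda^n\beta+O(\lambda^{-n}).
\end{equation}
Let $M$ be a real $4\times4$ matrix whose first two rows are $\alpha-\beta$ and $\sqrt2(\alpha+\beta)$. The first two entries of $\omega:=ME$ are $k\cdot\mathbf u$ and $\sqrt2\,k\cdot\mathbf u$. So we can choose the other rows such that $\det M>0$ and the four entries of $\omega$ are linearly independent over $\mathbb{Q}$. The vectors
\begin{equation*}
a:=\bigl(\tfrac12,\tfrac{\sqrt2}4,0,0\bigr),\quad
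b:=\bigl(-\tfrac12,\tfrac{\sqrt2}4,0,0\bigr)
\end{equation*}
satisfy
\begin{equation}\label{alias}
a\cdot Mz=\alpha\cdot z,\quad b\cdot Mz=\beta\cdot z,\quad a-b\in\mathbb{Z}^4.
\end{equation}
Put $S(v):=\int_{[0,1]^4}e(v\cdot w)\,dw$ and $c:=S(a)S(-b)$. No entry of $a$ or $b$ is a nonzero integer, so $0<|c|\leq1$.

The unstable leaves are transverse to the faces of $[-\frac12,\frac12]^4$, so these faces are $\mu$-null. Choose a cube $D=(-r,r)^4\subset\T^4$, with $r<\frac12$, such that
\begin{equation}\label{large cube}
\mu(D)>1-|c\kappa|/8.
\end{equation}
For integers $p\geq2$ and $m,l\geq1$, consider the set of $R>0$ such that
\begin{equation*}
|p^i/R-\lambda^{mj}|<1/l\quad\text{for some integers}\quad i,j\geq l.
\end{equation*}
It is open. It is also dense, because it contains all $p^i\lambda^{-mj}$ with $i,j\geq l$ and $\log p/\log\lambda$ is irrational. By Baire's theorem we can fix $R$ in all these sets, so large that $M/R$ maps $[-\frac12,\frac12]^4$ into its interior.

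Two orientation-preserving embeddings of a closed ball in a connected oriented manifold of the same dimension differ by a diffeomorphism of the manifold \cite{P}. Hence there is a $C^\infty$ diffeomorphism $H$ of $\T^4$ with
\begin{equation*}
H(z)=Mz/R\quad\text{on a neighbourhood of }\overline D.
\end{equation*}
We will show that $\Phi:=H\circ f^m\circ H^{-1}$ has the required property for every large $m$.

Fix $m$ and $p$, and put $F:=f^m$. By the choice of $R$, there is a sequence of pairs $(K,n)$ tending to infinity, with $K$ a power of $p$ and $n$ a multiple of $m$, such that
\begin{equation}\label{resonance}
L:=K/R=\lambda^n+o(1).
\end{equation}
We carry the grid $\mathcal G_K$, the operator $\Pi$ and an Ulam measure $\nu$ back by $H^{-1}$, keeping the same names. Then \eqref{basic} holds with $F$ in place of $\Phi$, and all cells have diameter at most $C\lambda^{-n}$. For large $n$, each cell which meets $D$ is a parallelepiped
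\begin{equation*}
\{z:LMz\in q+[0,1)^4\}\quad(q\in\mathbb{Z}^4),
\end{equation*}
on which $\nu$ is uniform and $\Pi$ is the ordinary average.

We first follow the two frequencies while the grid resolves them. By \eqref{basic} and \eqref{modes},
\begin{equation*}
\begin{split}
|\nu(e_{\xi_j})-\nu(e_{\xi_{j+m}})|&\leq C\lambda^{j-n},\\
|\nu(e_{\zeta_{j+m}})-\nu(e_{\zeta_j})|&\leq C\lambda^{j+m-n}+C\lambda^{-j}.
\end{split}
\end{equation*}
We sum the first line over $j=0,m,\dots,n-m$ and the second over $j=m,2m,\dots,n-2m$. This gives
\begin{equation}\label{transport}
|\nu(e_{\xi_0})-\nu(e_{\xi_n})|+|\nu(e_{\zeta_{n-m}})-\nu(e_{\zeta_m})|\leq C\lambda^{-m}.
\end{equation}

Now we link $\xi_n$ with $\zeta_{n-m}$. For $z\in D$ write $w=LMz$, with coordinatewise integer part $\lfloor w\rfloor$ and fractional part $\{w\}$. By \eqref{asymptotics}, \eqref{alias} and \eqref{resonance}, uniformly on $D$,
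\begin{equation}\label{aliasing}
\begin{split}
\Pi e_{\xi_n}(z)&=S(a)\,e(a\cdot\lfloor w\rfloor)+o(1)\\
&=S(a)\,e(b\cdot\lfloor w\rfloor)+o(1)
=e_{\zeta_n}(z)\,G(w)+o(1),
\end{split}
\end{equation}
where $G(w):=S(a)e(-b\cdot\{w\})$. The function $G$ is $\mathbb{Z}^4$-periodic and Riemann integrable, with $|G|\leq1$ and mean $c$.

Call a cell $Q$ \emph{good} if $Q\subset D\cap F^{-1}D$. On a good cell, \eqref{aliasing} and \eqref{modes} give
\begin{equation}\label{good cell}
(\Pi e_{\xi_n})(F(z))=e_{\zeta_{n-m}}(z)\,G(LMF(z))+o(1),
\end{equation}
where $F(z)$ is read as a point of $D\subset\mathbb{R}^4$. The first factor varies by at most $C\lambda^{-m}$ on $Q$.

To average the second factor, we slice $Q$ into segments parallel to $E$. The map $F$ is affine in this direction, so that
\begin{equation*}
LMF(z+tE/L)=LMF(z)+t\lambda^m\omega
\end{equation*}
as long as $z+tE/L\in Q$. The range of $t$ is the interval $\{t:\{w\}+t\omega\in[0,1)^4\}$. Its length depends only on $\{w\}$ and is positive almost everywhere. By Weyl's theorem, the average of $G(w'+t\omega)$ over a $t$-interval of length $T$ tends to $c$ as $T\to\infty$, uniformly in $w'$. Dominated convergence on the unit cube therefore gives numbers $\delta_m$, independent of $Q$, $K$ and $n$, such that
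\begin{equation}\label{Weyl}
\left|\frac1{|Q|}\int_QG(LMF(z))\,dz-c\right|\leq\delta_m,
\qquad \delta_m\to0\quad(m\to\infty).
\end{equation}
Let $B_K$ be the union of the cells which are not good. From the identity in \eqref{basic}, together with \eqref{good cell} and \eqref{Weyl}, we obtain
\begin{equation}\label{link}
|\nu(e_{\xi_n})-c\,\nu(e_{\zeta_{n-m}})|\leq\delta_m+C\lambda^{-m}+2\nu(B_K)+o(1).
\end{equation}

Every compact subset of the open set $D\cap F^{-1}D$ is covered by good cells once $n$ is large. By \eqref{transport} and \eqref{link}, every weak limit point $\bar\nu$ of Ulam measures along our sequence thus satisfies
\begin{equation}\label{constraint}
|\bar\nu(e_{\xi_0})-c\,\bar\nu(e_{\zeta_m})|
\leq\delta_m+C\lambda^{-m}+2\bar\nu\bigl(\T^4\setminus(D\cap F^{-1}D)\bigr).
\end{equation}
If we substitute $\mu$ for $\bar\nu$, the left side tends to $|c\kappa|$ as $m\to\infty$ by \eqref{true values}. The last term is less than $|c\kappa|/2$, by \eqref{large cube} and the invariance of $\mu$. So $\mu$ violates \eqref{constraint} for every large $m$.

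The last term of \eqref{constraint} is upper semicontinuous in $\bar\nu$. Hence the probability measures satisfying \eqref{constraint} form a closed set, which does not depend on $p$. Take a neighbourhood of $\mu$ whose closure misses this set. Its image $\mathcal U$ under $H_*$ is the required neighbourhood of the SRB measure $H_*\mu$ of $\Phi$.
\qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{explicit}.}
\
The image of $\Phi$ lies in the solid torus
\begin{equation*}
\Omega:=\{|x_2-x_1|<\tfrac15,\ |x_3|<\tfrac15,\ |x_4|<\tfrac15\}.
\end{equation*}
Since $\sigma'>0$ on $[-\frac15,\frac15]$, the first two coordinates of $\Phi(x)$ determine $x_2-x_1$ and $4x_1$ for $x\in\Omega$. The four candidates for $x_1$ give points $\frac18e(x_1)$ at distance at least $\sqrt2/8$ from each other. So the last two coordinates determine $x_1$, and then $x_3$ and $x_4$. Thus $\Phi$ is injective on $\Omega$.

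In the coordinates $(x_2-x_1,x_1,x_3,x_4)$ the derivative on $\Omega$ is triangular, with one diagonal entry $4$ and three in $(0,\varepsilon]$. Hence $\Phi|_\Omega$ is an embedding with a hyperbolic attractor. This attractor lies in $\{x_1=x_2\}$, where $\Phi$ is a Smale--Williams solenoid map over $x_1\mapsto4x_1$. The $x_1$-marginal of $\mu$ is absolutely continuous and invariant, so it is Lebesgue measure. This proves the claim about $\mu$.

Now let $\nu$ be an Ulam measure. We realize the stationary chain as
\begin{equation*}
X(t)=\frac{q(t)+U(t)}K,\quad q(t+1)=\lfloor K\Phi(X(t))\rfloor\in(\mathbb{Z}/K\mathbb{Z})^4,
\end{equation*}
where the $U(t)$ are uniform on $[0,1)^4$ and independent of each other and of $q(0)$. Each $X(t)$ has law $\nu$. Let $r_t$ be a residue of $q_2(t)-q_1(t)$ of least absolute value, and put
\begin{equation*}
\eta_t:=K\sigma(X_2(t)-X_1(t)),\quad s_t:=4U_1(t)+2\eta_t.
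\end{equation*}
Then $|\eta_t|\leq|r_t|+1$, and modulo $K$ we have
\begin{equation}\label{recursion}
q_1(t+1)\equiv4q_1(t)+\lfloor s_t\rfloor,\quad
r_{t+1}\equiv\lfloor s_t+\varepsilon\eta_t\rfloor-\lfloor s_t\rfloor.
\end{equation}
By stationarity, $r^*:=\operatorname{ess\,sup}|r_t|$ satisfies $r^*\leq1+\varepsilon(r^*+1)$. As $r^*$ is an integer, $r^*\leq1$. It follows that
\begin{equation*}
s_t=2r_t+V_t+O(K^{-2}),\quad V_t:=2U_1(t)+2U_2(t).
\end{equation*}
The variable $V_t$ is uniform modulo $1$, and $r_{t+1}\neq0$ requires $s_t$ to be within $2\varepsilon$ of an integer. Thus $\mathbb E|r_t|\leq4\varepsilon+O(K^{-2})$, and
\begin{equation}\label{digits}
\mathbb E\bigl|\lfloor s_t\rfloor-\lfloor V_t\rfloor\bigr|\leq8\varepsilon+O(K^{-2}).
\end{equation}

Since $K=\ell\,4^n$, iterating \eqref{recursion} gives
\begin{equation*}
\ell X_1(n)\equiv\sum_{t=0}^{n-1}4^{-t-1}\lfloor s_t\rfloor+O(4^{-n})\pmod 1.
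\end{equation*}
The digits $\lfloor V_t\rfloor$ are independent and take the values $0,1,2,3$ with probabilities $\frac18,\frac38,\frac38,\frac18$. Hence $\mathbb E\,e(\theta\lfloor V_t\rfloor)=e(3\theta/2)\cos^3\pi\theta$. Using \eqref{digits} and $\sum_{j\geq1}4^{-j}=\frac13$, we get
\begin{equation*}
\Bigl|\int e(\ell x_1)\,d\nu+\prod_{j\geq1}\cos^3(\pi4^{-j})\Bigr|\leq\frac{16\pi\varepsilon}3+o(1).
\end{equation*}
The product is at least $2^{-3/2}(1-\pi^2/480)^3>0.33$, and $16\pi\varepsilon/3<0.02$. Taking real parts finishes the proof.
\qed

\vspace{0.5cm}

\noindent
{\it Proof of Theorem \ref{dichotomy}.}
\
We first prove (i). By (B), $\mu$ has a positive density $\rho$, H\"older with some exponent $\theta>0$. Invariance gives $\log|\det D\Phi|=\log\rho-\log\rho\circ\Phi$. Let $\nu$ be an Ulam measure of $\mathcal P_K$, and let $p$ and $p'$ be the densities of $\nu$ and $\Phi_*\nu$. Since $p=\Pi p'$, we have $\int p'\log p=\int p\log p$. A change of variables and \eqref{basic} then give
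\begin{equation*}
\int p'\log\frac{p'}p=-\nu(\log|\det D\Phi|)
=\nu(\log\rho\circ\Phi)-\nu(\log\rho)\leq CK^{-\theta}.
\end{equation*}
By Pinsker's inequality, $\|\Phi_*\nu-\nu\|\leq CK^{-\theta/2}$ in total variation. Hence $\|\Phi^j_*\nu-\nu\|\to0$ for $j:=\lfloor K^{\theta/4}\rfloor$.

The density $p$ is a convex combination of normalized indicators of squares of $\mathcal G_K$. Mollifying at scale $K^{-2}$ changes it by $O(1/K)$ in $L^1$, and gives a density with Lipschitz norm $O(K^4)$. Exponential mixing therefore shows, for Lipschitz $\psi$, that
\begin{equation*}
|\nu(\psi\circ\Phi^j)-\mu(\psi)|\leq C_\psi(K^{-1}+K^4e^{-cj})\to0.
\end{equation*}
This proves (i).

For (ii), put $\chi:=-\mu(\log|\det D\Phi|)$, which is positive by (B). The idea is that points with a $\mu$-typical past fill very little area. We place them in one cell together with a much larger set of points which have an atypical future. Below, the constants $c,C>0$ and $\lambda>1$, and those implicit in $\asymp$, depend only on $\Phi$.

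We start with a perturbation estimate. Let $J_n^+(x)$ be the expansion of $\Phi^n$ in the unstable direction at $x$, and $J_n^-(x)$ that of $\Phi^{-n}$ in the stable direction. Then $J_n^\pm\geq c\lambda^n$ and $\|D\Phi^{\pm n}\|\leq CJ_n^\pm$. Suppose that
\begin{equation*}
|x_0-x|\leq\delta_0,\quad |x_j-\Phi^{\pm1}(x_{j-1})|\leq\delta_j\quad(1\leq j\leq n),
\end{equation*}
and put $\Delta:=\sum_{j=0}^n\delta_j/J_j^\pm(x)$. If $\Delta J_n^\pm(x)$ is less than a small constant, then
\begin{equation}\label{perturbation}
d_j:=|x_j-\Phi^{\pm j}(x)|\leq C\Delta J_j^\pm(x)\quad(0\leq j\leq n).
\end{equation}
Indeed, linearizing along the orbit of $x$ gives $d_j/J_j^\pm\leq C\Delta+C\sum_{i<j}d_i^2/J_i^\pm$. Since $\sum_{i\leq n}J_i^\pm\leq CJ_n^\pm$, the bound follows by induction on $j$.

Let $Q$ be a square with small side $r$ and centre $x_Q$. Let $n^\pm(Q)$ be the largest $n$ such that $rJ_n^\pm(x_Q)\leq\varepsilon_1$, where $\varepsilon_1>0$ is a small constant. Then \eqref{perturbation} applies with $x=x_Q$ and $n=n^\pm(Q)$ whenever all $\delta_j\leq2r$, and it gives $\sum_jd_j\leq C\varepsilon_1$. Since $\log J_1^\pm$ is Lipschitz, such a sequence satisfies
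\begin{equation}\label{distortion}
\tfrac12J_j^\pm(x_Q)\leq\prod_{i<j}J_1^\pm(x_i)\leq2J_j^\pm(x_Q)\quad(j\leq n^\pm(Q)).
\end{equation}
In particular $J^\pm_{n^\pm(Q)}\asymp1/r$ within distance $2r$ of $x_Q$. So the maps $\Phi^{\pm n^\pm(Q)}$ are $(C/r)$-Lipschitz on $Q$, and \eqref{perturbation} may also be based at any other point of $Q$.

Next we define the typical past and the atypical future. Let $N$ be a large integer, and put
\begin{equation*}
W:=\log|\det D\Phi^{-N}|,\quad Z:=\{W\leq\chi N/2\},\quad\tau:=N^{-3}.
\end{equation*}
The function $W$ is $e^{CN}$-Lipschitz, and $\mu(Z)\leq Ce^{-cN}$ by (C). We have $\int_{\T^2}e^W=1$, and $W$ varies by at most $C$ on each local unstable leaf. By (D) and Fubini's theorem, the integral of $e^W$ along any local stable leaf is at most $C$. Now cover $Q$ by a flow box of stable segments of length $2r$. The map $\Phi^{-n^-(Q)}$ sends each of them into a local stable leaf, with derivative $\asymp1/r$. Markov's inequality gives
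\begin{equation}\label{past}
|E_Q(s)|\leq Ce^{-s}|Q|,\quad\text{where}\quad
E_Q(s):=\{x\in Q:W(\Phi^{-n^-(Q)}x)\geq s\}.
\end{equation}

Similarly, a fixed proportion of $Q$ is a flow box of unstable segments of length $r/4$. The map $\Phi^{n^+(Q)}$ sends each of them, with derivative $\asymp1/r$, to a curve of diameter at least a constant $c_0>0$. Let $\Gamma$ be the union of the lines of a fixed square grid with mesh less than $c_0/2$, and let $V(s)$ be its closed $s$-neighbourhood. Averaging over translations shows that $\Gamma$ can be positioned so that
\begin{equation}\label{rare}
\mu(V(3\tau))\leq C\tau.
\end{equation}
Each of the image curves meets $\Gamma$, and so has length at least $\tau$ inside $V(\tau)$. Therefore
\begin{equation}\label{future}
|T_Q(\tau)|\geq c\tau|Q|,\quad\text{where}\quad
T_Q(s):=\{x\in Q:\Phi^{n^+(Q)}x\in V(s)\}.
\end{equation}

We can now define the partitions. By Rokhlin's lemma and the regularity of $\mu$, there is an open set $O$ such that
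\begin{equation}\label{Rokhlin}
\mu(O)>\frac1{2N^2}\quad\text{and}\quad\overline O\cap\Phi^j\overline O=\emptyset\quad(1\leq j<N^2).
\end{equation}
Let $B\geq\lambda^{N^2}$ be an integer, large in terms of $N$. If $B^2$ does not divide $K$, set $\mathcal P_K:=\mathcal G_K$. Otherwise, divide $\T^2$ into blocks of side $r:=B^2/K$, and each block into sub-blocks of side $r/B$. Call a block $Q$ \emph{marked} if $Q\subset O$. In a marked block, we form one cell $Q^*$ from
\begin{itemize}
\item the sub-blocks which meet $E_Q(\chi N/3)\cup T_Q(\tau)$, and
\item the squares of $\mathcal G_K$ in $Q$ which touch the boundary of a sub-block.
\end{itemize}
The second item makes the interior of $Q^*$ connected. Every remaining square of $\mathcal G_K$ is a cell by itself. This sequence is regular.

For large $B$, a sub-block which meets $T_Q(\tau)$ lies in $T_Q(2\tau)$, and one which meets $E_Q(\chi N/3)$ lies in $E_Q(\chi N/4)$. By \eqref{past} and \eqref{future}, for large $N$,
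\begin{equation}\label{half}
|Q^*\setminus T_Q(2\tau)|\leq(Ce^{-\chi N/4}+4/B)|Q|\leq|T_Q(\tau)|\leq|Q^*\cap T_Q(2\tau)|.
\end{equation}

Let $K$ be a large multiple of $B^2$, and let $\nu$ be an Ulam measure of $\mathcal P_K$. Consider the stationary chain $(X_t)_{t\in\mathbb{Z}}$ with marginal $\nu$ in which, given the past, $X_t$ is uniform on the cell containing $Y_t:=\Phi(X_{t-1})$. Call the time $t$ marked if $Y_t$ lies in a marked block $Q_t$, and then write $n_t^\pm:=n^\pm(Q_t)$. The jump $|X_t-Y_t|$ is at most $2r$ at marked times, and at most $2r/B^2$ otherwise. By \eqref{Rokhlin}, marked times are at least $N^2$ apart when $K$ is large.

At a marked time $t$, apply \eqref{perturbation} to $x_j=X_{t+j}$ with $x=X_t$, and to $x_j=Y_{t-j}$ with $x=Y_t$. In both cases $\Delta\leq Cr\lambda^{-N^2}$, so
\begin{equation}\label{tracking}
|X_{t+n_t^+}-\Phi^{n_t^+}(X_t)|+|Y_{t-n_t^-}-\Phi^{-n_t^-}(Y_t)|\leq C\lambda^{-N^2}.
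\end{equation}
Also, both maps $t\mapsto t\pm n_t^\pm$ are injective on marked times. Indeed, suppose that $t<t'$ and $t+n_t^+=t'+n_{t'}^+$. Applying \eqref{distortion} at both times and dividing, we get $\prod_{t\leq i<t'}J_1^+(X_i)\asymp1$. But \eqref{distortion} also shows that this product is at least $c\lambda^{N^2}$, which is impossible for large $N$. The backward case is the same.

By stationarity and this injectivity,
\begin{equation}\label{count}
\begin{split}
\mathbb P(0\text{ marked},\ Y_{-n_0^-}\in Z)
&=\sum_{t\geq0}\mathbb P(t\text{ marked},\ n_t^-=t,\ Y_0\in Z)\\
&\leq\Phi_*\nu(Z).
\end{split}
\end{equation}
Suppose instead that $0$ is marked and $Y_{-n_0^-}\notin Z$. This event is determined before $X_0$ is drawn. By \eqref{tracking} and the Lipschitz bound on $W$, it implies $Y_0\in E_{Q_0}(\chi N/3)\subset Q_0^*$. By \eqref{half}, we then have $X_0\in T_{Q_0}(2\tau)$ with conditional probability at least $\frac12$. In that case $X_{n_0^+}\in V(3\tau)$ by \eqref{tracking}. Counting forwards as in \eqref{count}, we conclude that
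\begin{equation}\label{bias}
\begin{split}
\nu(V(3\tau))&\geq\mathbb P\bigl(0\text{ marked},\ X_{n_0^+}\in V(3\tau)\bigr)\\
&\geq\tfrac12\bigl(\mathbb P(0\text{ marked})-\Phi_*\nu(Z)\bigr).
\end{split}
\end{equation}

Assume that such measures $\nu$ converge to $\mu$ along some sequence of multiples of $B^2$. The sets $V(3\tau)$ and $Z$ are closed, and the marked blocks eventually cover each compact subset of $O$. Thus \eqref{bias}, \eqref{rare} and \eqref{Rokhlin} give
\begin{equation*}
CN^{-3}\geq\mu(V(3\tau))\geq\tfrac12\bigl(\mu(O)-\mu(Z)\bigr)\geq\tfrac14N^{-2}-Ce^{-cN}.
\end{equation*}
This is false when $N$ has been fixed large enough. So $\mu$ is not a limit point of these Ulam measures, which proves (ii).
\qed

\begin{remark}
Theorem \ref{Anosov} extends to $\T^d$ for all $d\geq6$, by taking the product with a hyperbolic automorphism of $\T^{d-4}$: Ulam measures of the product project to Ulam measures of $\Phi$. The proof of Theorem \ref{dichotomy} (i) works in every dimension. We do not know whether \eqref{conj} holds on the square grid for every smooth Anosov diffeomorphism of $\T^2$. By Theorem \ref{dichotomy} (ii), a proof would have to use the shape of the cells. The grid sizes in Theorems \ref{Anosov} and \ref{explicit} are sparse, so one may also ask whether \eqref{conj} always holds along a set of $K$ of density one.
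\end{remark}

\end{document}
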